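# All Groupings of a Kostlan System of High Degree Have Nearly the Same Number of False Minimizers, Given Their Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Some filter methods for nonlinear equations put part of the equations into a least squares objective, keep the rest as constraints, and revise this choice as they run. We ask whether a good choice can reduce the number of false minimizers, that is, local minimizers which are not solutions. We study normalized Kostlan systems of $n$ equations in $n$ unknowns, of fixed degree $d$, as $n\to\infty$. For sufficiently large $d$, with probability tending to one, the number of false minimizers of every one of the $2^n-1$ groupings is determined by the size of its objective group, up to a relative error $O(n^{-(d-8)/4})$. For every $d\ge9$, the same holds for the groupings in which one group has at most $\alpha(d)n$ equations. The proof also shows that for $d\ge 9$ the number of real solutions concentrates with exponentially small failure probability.

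## 1. Introduction

Let $c_1,\dots,c_n:\mathbb R^n\to\mathbb R$ be smooth. One way to solve

$$c_i(x)=0,\quad i=1,\dots,n,\tag{1.1}$$

is to select a nonempty set $S\subseteq\{1,\dots,n\}$, which we call a grouping, and apply a constrained optimization method to

$$\min\ \sum_{i\in S}c_i^2(x)\quad\text{s.t.}\quad c_j(x)=0,\quad j\notin S.\tag{1.2}$$

Filter methods of this kind appear in [1–3]. Nie et al. [3] take for $S$ the indices of the largest residuals at each iteration. Jin and Wang [4] revise $S$ only at some iterations, and add a nonmonotone line search.

Such a method may end at a local minimizer of (1.2) that does not solve (1.1). We call this a *false minimizer*, and write $N_S$ for their number. For special systems, one grouping has exponentially many false minimizers while another of the same size has none (Example 4.1). The concern in [4] with when to regroup therefore suggests a prior question: does a typical system have any grouping that is better than the others?

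We use the model of Kostlan, Shub, and Smale [5]. Let $p_1,\dots,p_n$ be independent centered Gaussian forms of degree $d\ge 2$ on $\mathbb R^{n+1}$ with covariance $\langle X,X'\rangle^d$, and put

$$c_i(x)=\frac{p_i(1,x)}{(1+|x|^2)^{d/2}}.\tag{1.3}$$

The number $N_0$ of real solutions has mean $d^{n/2}$.

Mean numbers of minima or stationary points have been studied for one random polynomial [6], for linear least squares on a sphere [7], and, by methods from physics, for nonlinear least squares [8]. A mean cannot answer our question, because $S$ may be chosen after the system is seen. The closest concentration results are those of Wschebor [9] and Subag [10] for $N_0$, and of Subag [11] for critical points of a single polynomial. They rest on variance bounds, whose failure probabilities are too large to be summed over exponentially many groupings.

In this paper we show that, for fixed and sufficiently large $d$,

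$$\max_{S\neq\emptyset}\left|\frac{N_S}{\mathbb EN_S}-1\right|=O\big(n^{-(d-8)/4}\big)\tag{1.4}$$

with probability tending to one. Since $\mathbb EN_S$ depends only on $|S|$, even full knowledge of the system gives asymptotically no advantage among groupings of one size. For every $d\ge9$ we obtain (1.4) over the groupings with $\min\{|S|,n-|S|\}\le\alpha(d)n$, and an exponential tail bound for $N_0$.

As in [9–11], we separate nearly orthogonal pairs of points from the others. We then expand the count in Wiener chaos, as was done in [12] for fixed $n$ and growing $d$. Hypercontractivity controls all terms up to a degree proportional to $n$, and the remaining terms have exponentially small total variance.

Section 2 describes the false minimizers. Section 3 proves the concentration theorems, and Section 4 gives examples.

## 2. False Minimizers of the Random System

We write $k=|S|$. Subscripts $1$ and $2$ on vectors and Jacobians denote the blocks indexed by $S$ and by its complement. Conditions on an empty block are void. The positive constants $C,\kappa$ may change from line to line and never depend on $n$ or $S$. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $2$ on the diagonal and $1$ above it. We set $\det_+H=\det H$ if $H\succ0$, and $\det_+H=0$ otherwise.

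Identify $\mathbb R^n$ with an open hemisphere of $\mathbb S^n$, so that $c$ is the restriction of $p$. Derivatives and volumes refer to the round metric with lengths multiplied by $\sqrt d$, in a smooth orthonormal frame. Differentiating the covariance gives, at each point,

$$\nabla^2c_i=-c_iI+\rho G_i,\qquad \rho=\sqrt{(d-1)/d}.\tag{2.1}$$

Here $c$ and its Jacobian $J$ are standard Gaussian, the $G_i$ are GOE, and all are independent. Their normalized entries form a standard Gaussian vector $\xi(x)$, the *jet* at $x$. By the duplication formula, the volume $V$ of the hemisphere satisfies

$$V(2\pi)^{-n}|\mathbb S^{n-1}|\,n!=n\,d^{n/2}.\tag{2.2}$$

We use three standard facts.

**(F1) Rice formula** [13, Chapter 6]. Let $\Psi$ be a smooth Gaussian field from an $l$-dimensional manifold to $\mathbb R^{l'}$, with nonsingular covariance at each point. If $l'>l$, it almost surely has no zero. If $l'=l$, its zeros are almost surely nondegenerate, and for nonnegative weights $w$,

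$$\mathbb E\sum_{\Psi(u)=0}w(u)=\int\mathbb E\big[w(u)|\det D\Psi(u)|\ \big|\ \Psi(u)=0\big]\,\varphi_u(0)\,du,$$

where $\varphi_u$ is the density of $\Psi(u)$.

**(F2) Wiener chaos** [14, Chapters 4 and 5]. Let $g=\sum_qg_q$ be the Hermite expansion of a square integrable function of a standard Gaussian vector. Then

$$\sum_q\theta^q\|g_q\|_2^2\le\|g\|_{1+\theta}^2\quad(0<\theta\le1),\qquad\|g_q\|_m\le m^{q/2}\|g_q\|_2\quad(m\ge2).$$

If $\zeta,\zeta'$ are jointly Gaussian standard vectors with cross-covariance $\Gamma$, then $\mathbb Eg(\zeta)g(\zeta')=\sum_q\mathbb Eg_q(\zeta)g_q(\zeta')$. The $q$th term is homogeneous of degree $q$ in $\Gamma$ and has modulus at most $\|\Gamma\|^q\|g_q\|_2^2$.

**(F3) Wishart matrices.** For a standard Gaussian $l\times m$ matrix $M$ with $l\le m$, $\det MM^T$ is a product of independent variables $\chi^2_{m-l+1},\dots,\chi^2_m$. Under the law weighted by this determinant, $\operatorname{tr}(MM^T)^{-1}$ has mean $l/(m-l+1)$.

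For $y\in\mathbb R^n$ with $y_1\ne0$, define

$$\Phi(x,y)=\big(c(x)-(y_1,0),\ J(x)^Ty\big),\qquad H=Z^T\Big(J_1^TJ_1+\sum_iy_i\nabla^2c_i\Big)Z,\tag{2.3}$$

where the columns of $Z$ are an orthonormal basis of $\ker J_2$. The equation $\Phi=0$ is the KKT system of (1.2), with the objective halved, and $H$ is the reduced Hessian.

Apply (F1) to $(x,v)\mapsto((c_j(x))_{j\notin S},J_2^Tv)$ with $|v|=1$. It shows that almost surely $J_2$ has full row rank at every feasible point. Block elimination gives, at a zero of $\Phi$,

$$|\det D\Phi|=\det(J_2J_2^T)\,|\det H|.\tag{2.4}$$

Since these zeros are nondegenerate, the false minimizers correspond bijectively to the zeros with $H\succ0$.

Let $A$ and $B$ be standard Gaussian matrices of sizes $(k-1)\times k$ and $(n-k)\times n$. Let $G$ be a $k\times k$ GOE matrix, and let $R^{-2}$ have the law $\mathrm{Beta}(k/2+1,(n-k)/2)$. Take all four independent, and put $W=A^TA$ and $U=(k!/n!)\det BB^T$. For $k=n$, put $R=U=1$. Beta integrals and (F3) give

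$$\mathbb EU=1,\qquad\mathbb EU^2\le Cn^2,\qquad\mathbb ER^2=n/k,\qquad\mathbb ER^{k+1}\le(Cn)^k.\tag{2.5}$$

**Lemma 2.1.** *We have $\mathbb EN_S=d^{n/2}Q_k$, where*

$$Q_k=\frac1{(k-1)!}\,\mathbb E\int_0^\infty e^{-t^2/2}\,U\det{}_+H\,\frac{dt}t,\qquad H=W-t^2I+\rho tR\,G.\tag{2.6}$$

*Conditions on $|y|$, on the spectrum of $H$, and on the singular values of $J_2$ may be inserted as indicators, with $|y|=tR$ and $J_2=\operatorname{diag}(1/R,1,\dots,1)B$.*

*Proof.* Fix $y$, and put $t=|y_1|$ and $R=|y|/t$. The density of $\Phi(x,y)$ at zero is $(2\pi)^{-n}|y|^{-n}e^{-t^2/2}$.

Rotate the equations within each group so that only the first entry of each block of $y$ is nonzero. Given $J^Ty=0$, the first rows of $J_1$ and $J_2$ are $-\sqrt{1-R^{-2}}\,\zeta$ and $R^{-1}\zeta$, with $\zeta$ standard Gaussian. The other rows keep their law. Thus $J_2$ has the stated form, and $J_1Z$ consists of a zero row and an independent copy of $A$. By (2.1), $H$ has the law in (2.6). By (2.4),

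$$|\det D\Phi|=R^{-2}(n!/k!)\,U\,|\det H|.\tag{2.7}$$

Now use (F1) in polar coordinates for $y$. Along each ray, $d|y|/|y|=dt/t$. For a uniform direction, $R^{-2}$ is $\mathrm{Beta}(k/2,(n-k)/2)$ with mean $k/n$. The factor $R^{-2}$ in (2.7) therefore contributes $k/n$ and raises the first parameter by one. Equation (2.2) gives the constant. □

**Lemma 2.2.** *We have $Q_k\ge\kappa k^{-2}$.*

*Proof.* By the invariance of $G$, take $W=\operatorname{diag}(0,\Lambda)$. By (F3) and Markov's inequality, $\mathbb E[\det\Lambda;\ \Lambda\succeq I/k]\ge k!/2$. Independently, $G_{11}\ge2$ and $\|G\|\le Ck$ with probability at least $\kappa$.

On these events let $s=\rho tR\le\kappa k^{-3}$, with $\kappa$ small, and note that $t^2\le2s^2$. The lower block of $H$ is at least $(1-1/(2k))\Lambda$. Its Schur complement is at least $2s-2s^2-2ks^2\|G\|^2\ge s$. Hence $\det_+H\ge(s/2)\det\Lambda$. Integrating over this range of $s$ in (2.6) proves the claim. □

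## 3. Concentration for All Groupings

*Assumptions.* (A1) The system is (1.3), with $d\ge9$ fixed.

(A2) A number $a\in(0,3]$ is fixed, $\varepsilon=e^{-an}$, and $n$ is large in terms of the fixed parameters.

Constants may depend on the fixed parameters unless they are called absolute. We say that a false minimizer is *regular* if

$$\varepsilon<|y|<1/\varepsilon,\qquad\lambda_{\min}(H)>\varepsilon,\qquad\sigma_{\min}(J_2)>\varepsilon,\qquad|\det D\Phi|<n!/\varepsilon.\tag{3.1}$$

Let $N'$ be the number of regular false minimizers.

**Lemma 3.1.** *Under Assumptions A1 and A2,*

$$\frac{\mathbb E(N_S-N')}{\mathbb EN_S}\le\varepsilon^{1/3}+e^{-\kappa(k^2+n/k)}.\tag{3.2}$$

*Proof.* Put $z=|y|=tR$ and $Y=\delta\sqrt k\,e^{\delta n/k}$, where a small $\delta=\delta(a)>0$ is chosen below. We split (2.6) into two parts.

*Case 1: $z>Y$.* Here $s=\rho z\ge\delta\sqrt k/2$. We first show that

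$$\mathbb P(W+sG\succ0)\le Ce^{-\kappa k^2}.\tag{3.3}$$

Restrict both matrices to the kernel of the first $k-j$ rows of $A$. This gives $j\times j$ matrices $W'$ and $G'$, where $\operatorname{tr}W'\sim\chi^2_{j(j-1)}$ and $G'$ is GOE. Positivity implies $s\operatorname{tr}G'_-\le\operatorname{tr}W'$, where $G'_-$ is the negative part.

The function $\operatorname{tr}G'_-$ has mean of order $j^{3/2}$ and is $\sqrt j$-Lipschitz in the Frobenius norm. By Gaussian concentration, outside probability $Ce^{-\kappa j^2}$ we have $\operatorname{tr}G'_-\ge\kappa j^{3/2}$ and $\operatorname{tr}W'\le2j^2$. These bounds contradict positivity when $j$ is the integer part of a small absolute multiple of $\delta^2k$. This proves (3.3), which is trivial if that integer part is zero.

By the Cauchy–Schwarz inequality,

$$\mathbb E_{A,G}\det{}_+H\le Ce^{-\kappa k^2}(Ck+C\sqrt k\,z)^k\le e^{-\kappa k^2}(C\sqrt k\,z)^k.$$

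Insert the factor $z/Y\ge1$ and use (2.5). This whole part of (2.6) is at most $(Cn)^ke^{-\kappa k^2-\delta n/k}$.

*Case 2: $z\le Y$.* Put $\Theta=\det(AA^T+Y\|G\|I)/k!$. When $H\succ0$, Weyl's inequalities give

$$\lambda_{\min}(H)\le z\|G\|,\qquad\det H\le k!\,\Theta\,\lambda_{\min}(H).\tag{3.4}$$

Expand $\Theta$ in principal minors of $AA^T$. We have $\|\chi_i^2\|_4\le i+3$, and $\big\|\|G\|^j\big\|_4\le(C\sqrt k)^j$ for $j\le k$. So (F3) gives, with absolute constants,

$$\|\Theta\|_4\le Ck^3\sum_{j<k}\frac{(Ck^{3/2}Y)^j}{(j!)^2}\le Ck^3e^{\delta n+C\sqrt\delta\,k}.$$

Choose $\delta$ so that $Y$ and $\|\Theta\|_4$ are at most $\varepsilon^{-1/20}$.

The integrand of (2.6) is at most $kU\Theta\lambda_{\min}(H)\,dz/z$ on $\{H\succ0\}$. There are four ways for (3.1) to fail.

- The range $z\le\varepsilon$ contributes at most $k\varepsilon\,\mathbb E[\Theta\|G\|]$.
- If $\lambda_{\min}(H)\le\varepsilon$, then $\lambda_{\min}(H)\le(\varepsilon z\|G\|)^{1/2}$. This contributes at most $2k(\varepsilon Y)^{1/2}\mathbb E[\Theta\|G\|^{1/2}]$.
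- If $\sigma_{\min}(J_2)\le\varepsilon$, then $\sigma_{\min}(B)\le\varepsilon R$. By (F3) and (2.5), this event has $U$-weighted probability at most $n^2\varepsilon^2$. It contributes at most $kYn^2\varepsilon^2\mathbb E[\Theta\|G\|]$.
- If $|\det D\Phi|\ge n!/\varepsilon$, then $\varepsilon U\Theta Y\|G\|\ge1$ by (2.7) and (3.4). This contributes at most $k\varepsilon Y^2\mathbb E[U^2\Theta^2\|G\|^2]$.

The sum is at most $n^C\varepsilon^{2/5}$. Divide both parts by $Q_k$ and use Lemma 2.2. Since $k\log n=o(k^2+n/k)$ uniformly in $k$, (3.2) follows. □

In particular,

$$\mathbb EN'\ge\kappa n^{-2}d^{n/2}.\tag{3.5}$$

For two points of the sphere, put $r=\langle x,x'\rangle$ and

$$h(r)=\frac{1-r^2}{1-r^{2d}}=\frac1{1+r^2+\dots+r^{2d-2}}.$$

For independent uniform points of the hemisphere, $|r|$ has density at most $C\sqrt n(1-r^2)^{(n-2)/2}$.

**Lemma 3.2.** *There is an absolute constant $C_1$ with the following property. Under Assumptions A1 and A2, for fixed $\eta\in(0,1)$, the expected number of ordered pairs of regular false minimizers with $|r|>\eta$, equal points included, is at most*

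$$\varepsilon^{-C_1}h(\eta)^{n/2}(\mathbb EN')^2.\tag{3.6}$$

*Proof.* All exponents of $\varepsilon$ in this proof are absolute. Equal points contribute $\mathbb EN'$, which is admissible by (3.5) and $h\ge1/d$.

We next exclude very close pairs. The coefficient vector of $p$ has dimension polynomial in $n$. Hence, outside probability $\exp(-e^{an})$, all derivatives of $c$ up to order three have norm at most $1/\varepsilon$ on the sphere. The exceptional event is negligible, because Bézout's theorem, applied to

$$|X|^2=1,\qquad p(X)=(y_1,0),\qquad Dp(X)^Ty=\tau X,$$

gives $N_S\le d^{2n+2}$.

Under the derivative bound, (3.1) and block elimination give $\|D\Phi^{-1}\|\le\varepsilon^{-C}$ at a regular zero. Suppose another regular zero differs from it by $\Delta=(\Delta x,\Delta y)$ in a normal chart. Since $\Phi$ is affine in $y$, Taylor's formula gives $|D\Phi\,\Delta|\le\varepsilon^{-C}|\Delta x||\Delta|$. Thus $|\Delta x|\ge\varepsilon^{2C}$. Antipodes of regular points are regular, so distinct regular points of the hemisphere satisfy $1-r^2\ge\varepsilon^{C'}$.

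For these pairs we bound the joint density of $\Phi(x,y)$ and $\Phi(x',y')$. Let $\phi$ be the angle between $y$ and $y'$. There are three factors.

- The values $c(x),c(x')$ have density at most $(2\pi)^{-n}(1-r^{2d})^{-n/2}$.
- The components of $J(x)^Ty$ and $J(x')^Ty'$ orthogonal to both $x$ and $x'$ form $n-1$ independent pairs with correlation $r^{d-1}\cos\phi$. They are independent of the other variables.
- Two components remain, along the great circle through $x,x'$. By cubic Hermite interpolation, any unit vector of values and derivatives at these two points is attained by a form with coefficients $O((1-r^2)^{-3/2})$. So these four variables have covariance at least $\kappa(1-r^2)^3I$ for each $c_i$. Given the values, the two components thus have covariance at least $\kappa(1-r^2)^3\operatorname{diag}(|y|^2,|y'|^2)$.

The joint density is therefore at most

$$\frac{C(2\pi)^{-2n}(|y||y'|)^{-n}}{(1-r^{2d})^{n/2}\,(1-r^2)^3\,(1-r^{2d-2}\cos^2\phi)^{(n-1)/2}}.\tag{3.7}$$

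The last factor of the denominator is at least $(\sin\phi)^{n-2}(1-r^2)^{1/2}$. For uniform directions, $\phi$ has density at most $C\sqrt n(\sin\phi)^{n-2}$. By (3.1), each radial integral $\int d|y|/|y|$ equals $2an$, and each Jacobian determinant is at most $n!/\varepsilon$. By (F1) and (2.2), the expected number of these pairs is at most

$$n^C\varepsilon^{-2}d^n\int_{r>\eta,\ 1-r^2\ge\varepsilon^{C'}}h(r)^{n/2}(1-r^2)^{-9/2}\,dr.$$

Since $h$ decreases on $[0,1]$, (3.5) gives (3.6). □

Let $X=N'/\mathbb EN'$, and let $X=1+\sum_{q\ge1}X_q$ be its Hermite expansion in the standardized coefficients of $p$. From now on, $dx$ is the uniform probability measure on the hemisphere, and $\gamma(r)=d^2|r|^{d-4}$.

**Lemma 3.3.** *Under Assumptions A1 and A2, there are functions $f_q$ in the $q$th Hermite space such that $X_q=\int f_q(\xi(x))\,dx$. For $q\geq1$ they satisfy*

$$\|f_q\|_2^2\le\big(C_0\max\{1,n/q\}\big)^q,\qquad C_0=2e^{16}.\tag{3.8}$$

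*The kernels $K_q(x,x')=\mathbb Ef_q(\xi(x))f_q(\xi(x'))$ satisfy $|K_q|\le\gamma(r)^q\|f_q\|_2^2$. Where $\gamma(r)\le1/2$, the intensity of pairs of regular false minimizers is $(\mathbb EN')^2\sum_{q\ge0}K_q$.*

*Proof.* Let $\nu_y$ be the law of $\xi(x)$ given $\Phi(x,y)=0$, multiplied by the density of $\Phi(x,y)$ at zero. Regularity and $|\det D\Phi|$ depend only on $(\xi(x),y)$. By (F1),

$$\nu=\frac V{\mathbb EN'}\int\mathbf 1_{\rm regular}\,|\det D\Phi|\ \nu_y\,dy$$

is a probability measure. It has all moments and does not depend on $x$. For every polynomial $F$ in the coefficients, (F1) also gives

$$\mathbb E[XF]=\iint\mathbb E[F\mid\xi(x)=v]\,\nu(dv)\,dx.$$

Conditional expectation preserves Hermite degree. Hence the formula for $X_q$ holds with $f_q=\sum_{|\mu|=q}(\int\psi_\mu\,d\nu)\psi_\mu$, where the $\psi_\mu$ are the orthonormal Hermite polynomials.

Take $v\sim\nu$ and an independent standard Gaussian vector $\zeta$. Let $g$ be the density of $(v+\zeta)/\sqrt2$ relative to Gaussian measure. Then $\|g\|_1=1$ and $g_q=2^{-q/2}f_q$.

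The same smoothing of $\nu_y$ has squared $L^2$ norm equal to the density at zero of two copies of $\Phi(x,y)$ with correlation $1/2$. This is at most $(2\pi)^{-2n}|y|^{-2n}(4/3)^n$. Minkowski's inequality, (2.2), (3.1), and (3.5) give

$$\|g\|_2\le\frac{n\,d^{n/2}}{\varepsilon\,\mathbb EN'}\,2an\,(4/3)^{n/2}\le e^{4n}.$$

We now follow the proof of the level inequalities for Boolean functions [15, Section 9.5]. By (F2) and Hölder's inequality,

$$\theta^q\|g_q\|_2^2\le\|g\|_{1+\theta}^2\le\|g\|_2^{4\theta}\le e^{16\theta n}.$$

Taking $\theta=\min\{1,q/n\}$ proves (3.8).

Let $\Gamma$ be the cross-covariance of $\xi(x)$ and $\xi(x')$. A normalized linear function of the jet of one form at $x$ is represented by a unit tensor $u=\sum_Iu_I$ of order $d$. The sum is orthogonal and runs over the sets $I$ of at most two slots. The tensor $u_I$ is orthogonal to $x$ in the slots of $I$ and equals $x$ in the others. For a similar tensor $u'$ at $x'$,

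$$|\langle u_I,u'_{I'}\rangle|\le|r|^{d-4}|u_I||u'_{I'}|.$$

There are at most $d^2$ sets $I$, so $\|\Gamma\|\le\gamma(r)$ by the Cauchy–Schwarz inequality. The bound on $K_q$ follows from (F2).

Finally, let $\gamma(r)\le1/2$, and let $L$ be the density of the two jets relative to the product of their laws. By (F1), the pair intensity is $(\mathbb EN')^2\iint L\,d\nu\,d\nu$. Smoothing each of two vectors halves their cross-covariance. Hence this integral equals $\mathbb Eg(\zeta)g(\zeta')$, where $\zeta,\zeta'$ have cross-covariance $2\Gamma$. By (F2), it equals $\sum_qK_q$. □

**Theorem 3.4.** *Under Assumption A1, there are $b,\kappa,C>0$, depending only on $d$, such that for all large $n$ and every $S$ with $|S|=k\ge1$,*

$$\mathbb P\left(\left|\frac{N_S}{d^{n/2}Q_k}-1\right|>Cn^{-(d-8)/4}\right)\le e^{-bn}+e^{-\kappa(k^2+n/k)}.\tag{3.9}$$

*For downward deviations, the second term may be omitted. There is an absolute constant $d_0$ such that $b=0.9$ is admissible whenever $d\ge d_0$.*

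*Proof.* Put $M_q=\|f_q\|_2^2\,(\mathbb E\gamma(r)^{2q})^{1/2}$, where $x,x'$ are independent and uniform. By Lemma 3.3, $\|X_q\|_2^2\le M_q$. Moreover,

$$\mathbb Er^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{n+1+2i}\le\Big(\frac{2j}{n+2j}\Big)^j.$$

Together with (3.8), this gives, for $1\le q\le n$,

$$e^{2q}(2n/q)^qM_q\le\omega(q/n)^q,\qquad\omega(u)=\frac{2e^2C_0d^2}{u^2}\Big(\frac{2du}{1+2du}\Big)^{(d-4)/2}.\tag{3.10}$$

Since $\omega(u)\le Cu^{(d-8)/2}$ and $d\ge9$, we can choose $\beta,\eta\in(0,1)$ with

$$\sup_{0<u\le\beta}\omega(u)\le\tfrac14,\qquad\lambda:=C_0\gamma(\eta)/\beta\le\tfrac12.\tag{3.11}$$

*Low degrees.* For $1\le q\le\beta n$, put $m=2n/q$. By (F2) and (3.10), $e^q\|X_q\|_m\le\omega(q/n)^{q/2}$. Markov's inequality gives

$$\mathbb P\big(|X_q|>\omega(q/n)^{q/2}\big)\le e^{-qm}=e^{-2n}.$$

Thus, outside probability $ne^{-2n}$,

$$\sum_{1\le q\le\beta n}|X_q|\le\sum_{q\ge1}C(q/n)^{(d-8)/4}2^{1-q}\le Cn^{-(d-8)/4}.\tag{3.12}$$

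*High degrees.* We have

$$\sum_{q>\beta n}\|X_q\|_2^2=\mathbb EX^2-\sum_{0\le q\le\beta n}\iint K_q\,dx\,dx'.$$

Split both terms at $|r|=\eta$. On $|r|\le\eta$, Lemma 3.3 leaves the integral of $\sum_{q>\beta n}K_q$. By (3.8) and (3.11), this is at most $2\lambda^{\beta n}$.

On $|r|>\eta$, Lemma 3.2 bounds the first term. By the Cauchy–Schwarz inequality, the second has modulus at most

$$\mathbb P(|r|>\eta)^{1/2}\sum_{0\le q\le\beta n}M_q\le Cn(1-\eta^2)^{n/4}.$$

Since $1-\eta^2\le h(\eta)\le1$, we obtain

$$\sum_{q>\beta n}\|X_q\|_2^2\le e^{(C_1+1)an}h(\eta)^{n/4}+2\lambda^{\beta n}.\tag{3.13}$$

*Choice of parameters.* For any $d\ge9$, fix $\beta,\eta$ as in (3.11). Then take $a$ so small that (3.13) decays exponentially.

For large $d$, take instead $a=3$ and $\beta=d^{-1/2}$, and fix an absolute $\eta$ with $e^{3(C_1+1)}(2(1-\eta^2))^{1/4}\le e^{-2}$. As $d\to\infty$,

$$\sup_{u\le\beta}\omega(u)\le8e^2C_0d^4\Big(1+\frac1{2\sqrt d}\Big)^{-(d-8)/2}\to0,\qquad\lambda^\beta\to0,\qquad h(\eta)\to1-\eta^2.$$

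So for $d\ge d_0$, (3.11) holds and (3.13) is at most $3e^{-2n}$.

In both cases, (3.12) and Chebyshev's inequality give $|X-1|\le Cn^{-(d-8)/4}$ outside exponentially small probability. For $d\ge d_0$, that probability is at most $n^Ce^{-2n}$.

By Lemma 3.1, $1-\mathbb EN'/\mathbb EN_S$ decays faster than every power of $n$. As $N_S\ge N'$, the assertion on downward deviations follows. For upward deviations, apply Markov's inequality to $N_S-N'$ at the level $n^{-(d-8)/4}\mathbb EN_S$. This adds at most $n^C(e^{-an/3}+e^{-\kappa(k^2+n/k)})$ to the probability, and proves (3.9). □

**Theorem 3.5.** *Under Assumption A1, there are $\alpha,\kappa,C>0$, depending only on $d$, with the following property. For large $n$, with probability at least $1-\exp(-\kappa n^{2/3})$,*

$$\left|\frac{N_S}{d^{n/2}Q_{|S|}}-1\right|\le Cn^{-(d-8)/4}\tag{3.14}$$

*holds simultaneously for all nonempty $S$ with $\min\{|S|,n-|S|\}\le\alpha n$. If $d\ge d_0$, it holds simultaneously for all nonempty $S$.*

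*Proof.* Sum (3.9) over the groupings. For small $\alpha$, there are at most $e^{bn/2}$ of them. For $d\ge d_0$, there are fewer than $2^n$ in all, and $0.9>\log2$. So the first terms have an exponentially small sum. The second terms sum to at most

$$\sum_{k=1}^nn^ke^{-\kappa(k^2+n/k)}.$$

The claim follows because $k\log n=o(k^2+n/k)$ uniformly in $k$, and $k^2+n/k\ge n^{2/3}$. □

**Theorem 3.6.** *Under Assumption A1, there are $b,C>0$, depending only on $d$, such that for large $n$ the number of real solutions satisfies*

$$\mathbb P\big(|d^{-n/2}N_0-1|>Cn^{-(d-8)/4}\big)\le e^{-bn}.\tag{3.15}$$

*Proof.* Use the field $c$ in place of $\Phi$. Call a solution regular if $\sigma_{\min}(J)>\varepsilon$ and $|\det J|<\sqrt{n!}/\varepsilon$. A standard Gaussian matrix violates these conditions with probability at most $n^C\varepsilon$. Also $\mathbb E(\det J)^2=n!$ and $\mathbb E|\det J|\ge n^{-C}\sqrt{n!}$. By (F1) and the Cauchy–Schwarz inequality, irregular solutions account for a fraction at most $\varepsilon^{1/3}$ of the mean. This replaces Lemma 3.1.

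The proofs of Lemmas 3.2 and 3.3 now apply without the integrals over $y$. The bound (3.7) is replaced by $(2\pi)^{-n}(1-r^{2d})^{-n/2}$. The density at correlation $1/2$ is $(2\pi)^{-n}(4/3)^{n/2}$. Identity (2.2) is replaced by $V(2\pi)^{-n/2}\sqrt{n!}\le n^Cd^{n/2}$. The proof of Theorem 3.4 uses only these three lemmas, and gives (3.15). □

## 4. Examples

*Example 4.1.* The grouping can matter greatly for a special system. Let $n\ge2k$ and

$$c_i(x)=x_i^3-3x_i+3\quad(i\le k),\qquad c_i(x)=x_i\quad(i>k).\tag{4.1}$$

The square of the cubic has two local minimizers: its only real zero, and the point $1$. Thus $S=\{1,\dots,k\}$ has $2^k-1$ false minimizers, whereas $S=\{k+1,\dots,2k\}$ has none. In contrast, for (1.3) with $d\ge d_0$, Lemma 2.2 and Theorem 3.5 show that with high probability every grouping has at least $\kappa|S|^{-2}d^{n/2}$ false minimizers.

*Example 4.2.* For one objective equation we have $W=0$, and integrating (2.6) gives

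$$Q_1=\tfrac12\Big(\mathbb E\sqrt{1+2\rho^2R^2}-1\Big).\tag{4.2}$$

As a check, $n=1$ and $d=2$ give $\mathbb EN_S=1-1/\sqrt2$, the probability that a $2\times2$ GOE matrix is definite. Since $\mathbb ER\sim\sqrt{2n/\pi}$, Theorems 3.5 and 3.6 show that for fixed $d\ge9$, with high probability,

$$\frac{N_{\{i\}}}{N_0}=(1+o(1))\sqrt{\frac{(d-1)n}{\pi d}}\qquad\text{for all }i=1,\dots,n.\tag{4.3}$$

Whichever equation is taken as the objective, almost all local minimizers of (1.2) are false.

*Example 4.3.* Consider the rule of [3, 4], which puts the $k$ largest residuals into the objective. By (F1), almost surely every objective residual is nonzero at every false minimizer, while the constraint residuals vanish. The rule therefore returns the grouping already in use. The KKT conditions hold there, so with a positive definite Hessian approximation the step of [4] is zero and the algorithm stops.

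It also follows that different groupings have disjoint sets of false minimizers. Hence, for $d$ and $k$ covered by Theorem 3.5, the sorting rule has with high probability $(1+o(1))\binom nk$ times as many such stopping points as any fixed grouping of size $k$.

These results count false minimizers and do not estimate the probability that a particular run reaches one. The degrees $2\le d\le8$ remain open, as do nearly balanced groupings for $9\le d<d_0$. We have not computed $d_0$.
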